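# Full Identifiability of Factored Non-stationary MDPs with Piecewise-Constant Latent Change Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored Non-stationary MDPs (FN-MDPs) explain changes in dynamics and rewards by latent change factors that follow a factored Markov process. The existing guarantee for FN-MDPs recovers only part of the causal graph, and later results on continuous latent contexts require every latent dimension to alter the law of the current observation. We prove that the entire FN-MDP is identifiable when the factors are piecewise constant with unknown random change times, under one persistence condition and two nondegeneracy conditions. A single infinite trajectory of an exploring agent determines the number of factors, each factor up to reparameterization, all mechanisms and all edges. This includes factors that act only through other latent factors, at any depth and with feedback. No mixing function or measurement operator is assumed injective, and states and rewards may be binary. The nondegeneracy conditions are generic, none of the three conditions can be deleted, and the persistence threshold of 1/2 is exact.

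## 1 Introduction

To adapt to a changing environment, a reinforcement learning (RL) agent benefits from knowing what changes and what drives the changes. Feng et al. [1] formalize this with FN-MDPs, in which one causal graph links states, actions, rewards and latent change factors. Their Proposition 2 identifies the edges among observed variables, the state dimensions that are subject to change, and whether the reward changes. It leaves undetermined the number of factors, the children of each factor, and the graph among the factors. Its proof treats the factors as deterministic smooth functions of time, following [2].

Later work recovers stochastic latent processes with the operator method of Hu and Shum [3]. Ada-Diffuser [4] identifies an RL context up to one joint invertible map. CaDRe [5] and CHiLD [6] identify individual components under additional variability and sparsity conditions. These results assume that certain conditional-distribution operators are injective, which is impossible for continuous factors and finite observation spaces. They also assume that distinct latent vectors give distinct laws of the current observation.

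The latter assumption fails whenever a factor has no observed child. For example, suppose that wind pushes a robot, and a second factor controls how often and how much the wind changes. The second factor matters for prediction, yet it does not enter the current transition. We call such factors *indirect*.

We study FN-MDPs in which each factor keeps its value for a random time and then jumps. The parents of a factor may influence both when and where it jumps. Our contributions are the following:

- We prove that the whole FN-MDP, including indirect factors on latent graphs with cycles, is identifiable from one trajectory of an adaptive exploring policy (Proposition 1). In this class we thus obtain, with latent factors, the full graph that [1] obtains only with observed factors.
- We introduce a *freezing* argument. It isolates from the observed law the trajectories along which certain hidden factors stay constant, and it can be iterated up the latent graph.
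- We show that the nondegeneracy assumptions are generic (Proposition 2). Counterexamples show that no assumption can be deleted and that the persistence threshold cannot be lowered (Proposition 3).

## 2 Piecewise-Constant Factored Non-stationary MDPs

Each state dimension, each action dimension and the reward take values in a closed subset of $\mathbb R$, possibly finite. Densities of state dimensions and rewards refer to fixed $\sigma$-finite measures of full support, and we write $ds$ and $dr$ for the resulting measures.

As in [1], the change factors form two blocks: $\theta^s$, with $p$ factors, for the dynamics, and $\theta^r$, with $q$ factors, for the reward. We write $\theta=(\theta_j)_{j\in J}$ for either block. Factor $j$ takes values in a compact metric space $\Theta_j$, such as an interval or a circle, with a nonatomic probability measure $\nu_j$ of full support. Let $\Theta=\prod_j\Theta_j$ and $\nu=\bigotimes_j\nu_j$.

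**Definition 1.** A *piecewise-constant FN-MDP* generates states and rewards by

$$
s_t\sim k(\cdot\mid s_{t-1},a_{t-1},\theta^s_t)=\prod_{i=1}^d k_i(\cdot\mid s_{t-1},a_{t-1},\theta^s_t),\qquad r_t\sim \ell(\cdot\mid s_t,a_t,\theta^r_t).
$$

Each block of factors is an exogenous Markov chain, driven by its own noise, with kernel

$$
Q(\theta,d\theta')=\prod_{j\in J}Q_j(\theta,d\theta_j'),\qquad
Q_j(\theta,du)=\rho_j(\theta)\big[\delta_{\theta_j}(du)+\kappa_j(u\mid\theta)\,\nu_j(du)\big].
$$

Here $\rho_j=(1+\int\kappa_j\,d\nu_j)^{-1}$ is the probability that factor $j$ keeps its value. The functions $k_i,\ell,\kappa_j$ are jointly continuous and strictly positive. We require $k(s'\mid s,a,\theta)\ge\beta(s')$ for some $\beta\ge0$ with $\int\beta\,ds'>0$. The law of $(s_0,\theta^s_1,\theta^r_0)$ is arbitrary.

The lower bound on $k$ holds on every compact state space. It also holds for additive Gaussian noise with a bounded mean function.

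**Graph and masks.** An edge is present in the graph $\mathcal G$ when the mechanism $k_i$, $\ell$ or $Q_j$ is not constant in the corresponding argument. In particular, every factor is its own parent. This defines the masks of [1],

$$
C^{s\to s},\quad C^{a\to s},\quad c^{s\to r},\quad c^{a\to r},\quad C^{\theta^s\to s},\quad C^{\theta^s\to\theta^s},\quad C^{\theta^r\to\theta^r}.
$$

Since we allow indirect reward factors, there is also a mask $c^{\theta^r\to r}$.

**Layers.** Let $D_1$ be the set of factors in a block that have an observed child, and let $D_{n+1}\supseteq D_n$ be the set of parents of $D_n$. Factors that belong to no $D_n$ can be deleted without affecting the observations. We therefore take $D_n=J$ for large $n$. The layers are unknown, and edges may lead from lower layers back to higher ones.

**Data.** We observe one *lifetime* $(s_t,a_t,r_t)_{t\ge0}$. The policy $\pi_t$ may depend on the whole observed history. It is *exploring* if $\pi_t\ge\varepsilon\alpha$ always holds, for a fixed $\varepsilon>0$ and a fixed action distribution $\alpha$ of full support.

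**Assumptions.** Each assumption is imposed on the two blocks separately. The first says that a step without a change is at least as likely as a step with one.

**Assumption 1 (Persistence).** $\prod_{j\in J}\rho_j(\theta)\ge 1/2$ for every $\theta$.

The second excludes redundant latent values. For $u=(u_1,\dots,u_m)\in\Theta_j^m$ with $m\ge1$, put $u_{m+1}=u_1$ and define the *cycle weight*

$$
\Gamma_j(u;\theta)=\prod_{i=1}^m\kappa_j(u_{i+1}\mid u_i,\theta_{-j}),
$$

where $(u_i,\theta_{-j})$ is $\theta$ with coordinate $j$ set to $u_i$.

**Assumption 2 (Separation).**

(a) Distinct values of $\theta_{D_1}$ give distinct functions $k(\cdot\mid\cdot,\cdot,\theta)$ or, for the reward block, distinct functions $\ell(\cdot\mid\cdot,\cdot,\theta)$.

(b) For each $n$, if $\theta$ and $\theta'$ agree on $D_n$ and give the same cycle weights to every $j\in D_n$, then they agree on $D_{n+1}$.

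If $\rho_j$ depends on no factor other than $j$, then the cycle weights of $j$ determine its mechanism, by Lemma 3 applied to the normalized jump densities. In that case part (b) says just what part (a) says: different parent values give different mechanisms.

The third assumption plays the role of faithfulness. Draw $\theta\sim\nu$, and obtain $\theta'$ by redrawing coordinate $l$ independently from $\nu_l$. A family of continuous functions *responds to* $l$ if, almost surely, some member takes different values at $\theta$ and $\theta'$. A real-analytic function on a cube responds to every coordinate in which it is not constant. The *cross ratios* of the dynamics are the functions

$$
\theta\mapsto\frac{k(s'\mid s,a_1,\theta)\;k(\tilde s'\mid \tilde s,a_3,\theta)}{k(s'\mid \tilde s,a_2,\theta)\;k(\tilde s'\mid s,a_4,\theta)},
$$

indexed by all choices of four states and four actions.

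**Assumption 3 (Detectability).**

(a) In the dynamics block, the cross ratios respond to every $l\in D_1$.

(b) For each $n$, the family $\Delta_j(\theta)=\kappa_j(\theta_j\mid\theta)$, $j\in D_n$, responds to every $l\in D_{n+1}\setminus D_n$.

Part (a) follows from Assumption 2(a) if some action, such as a reset, has a next-state density that does not depend on $\theta$. The reward block needs no analogue of part (a).

Call a map between products of factor spaces *componentwise* if it consists of a bijection between the factors and one homeomorphism per factor. Two models are *equivalent* if componentwise maps, one for each block, carry the kernels $Q,k,\ell$ of one to those of the other.

**Proposition 1 (Full identifiability with latent change factors).** *Let two piecewise-constant FN-MDPs on the same state, action and reward spaces satisfy Assumptions 1–3. Run them with the same exploring policy, from arbitrary initial laws. Then either the models are equivalent, or the laws of their lifetimes are mutually singular.*

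*In particular, $p$, $q$, all mechanisms and the entire graph $\mathcal G$ are identifiable, up to relabeling and reparameterizing the individual factors.*

All proofs are in Appendix A. The compact representation of [1, 7] consists of the state dimensions and factors with a directed path to the reward. It is a function of $\mathcal G$, so it is identifiable as well.

## 3 Recovering the Change Factors Layer by Layer

We outline the proof. At each stage, some variables are *visible*, meaning that the law of their process has been identified. Initially these are the states, actions and rewards. The density of a visible path is given by a product of kernels acting on the remaining hidden factors. The goal is to build from these products the operators that multiply by functions of the hidden factors. Inserting such operators along a path reveals the joint law of those functions.

**Undoing a step.** By Assumption 1, the inverse of each kernel is a limit of polynomials in that kernel. A step that leaves the visible variables unchanged can be repeated any number of times, so its inverse is available from the data.

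**Detecting changes.** Dividing kernels of the observed process yields the cross ratios. At higher layers this division fails under feedback: once a visible factor has moved, the hidden factors follow a different kernel. The division still works for a jump of size zero, whose density is determined by continuity, and it yields $\Delta_j$. These functions need not determine the hidden parents. By Assumption 3, however, they reveal whether a parent has changed.

**Freezing.** Consider a visible path that returns to its starting point. Requiring the detecting functions to agree at its two ends retains exactly the trajectories on which no hidden parent jumped. On those trajectories, functions of the parents commute with the kernels of all deeper factors. We can then cancel the kernels and keep the cycle weights.

**Separating the factors.** By Assumption 2, the cycle weights identify the next layer up to a homeomorphism. Factors can change while others stay fixed, which forces the homeomorphism to be componentwise. The new layer becomes visible and the argument repeats.

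## 4 Evaluation of the Assumptions

**Genericity.** Fix a graph $\mathcal G$ of the above form in which every factor has a self-loop and a directed path to an observed variable. Suppose that each state dimension with a latent parent also has an observed parent, for example its own previous value. The edges among the factors of a block are otherwise arbitrary.

Let every variable range over $[0,1]$ with Lebesgue measure. Write $\kappa_j=e^{\psi_j}$, $k_i\propto e^{\psi_i}$ and $\ell\propto e^{\psi_r}$, where each $\psi$ is a continuous function of the new value and of the parents in $\mathcal G$. With the uniform norm, these parameters form a Banach space. Let $\mathcal O$ be the nonempty open set on which Assumption 1 holds strictly.

**Proposition 2 (Genericity).** *The models that have graph exactly $\mathcal G$ and satisfy Assumptions 2 and 3 form a dense $G_\delta$ subset of $\mathcal O$.*

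Thus Proposition 1 needs no sparsity, no pure children and no relation between the latent and observed dimensions.

**Removing an assumption.** Each assumption excludes an actual ambiguity.

**Proposition 3 (Sharpness).** *Proposition 1 becomes false if any one of Assumptions 1–3 is deleted. It also becomes false if $1/2$ in Assumption 1 is replaced by any smaller constant.*

## 5 Related Work

**Non-stationary RL.** Hidden-mode MDPs [8] model switching among finitely many environments. AdaRL [7] uses factors that are constant within each domain, and FN-MDPs [1] let them evolve. The discrete-change variant in [1] uses specified change times, whereas ours are latent and differ between factors. Our hypotheses and those of [1] are not nested: we use Assumptions 1–3 in place of faithfulness and deterministic dependence on time.

**Operator methods for latent processes.** Cancelling a latent kernel by dividing operators, and the use of cross ratios, come from Hu and Schennach [9] and Hu and Shum [3]. The operator representation of path probabilities is standard [10].

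The closest RL result is Theorem 1 of [4]. It needs only four consecutive observations and no persistence, but it assumes injective operators and cross ratios that distinguish every pair of contexts. Assumption A3 of [5] requires distinct latent vectors to give distinct observation laws. CHiLD [6] studies top-down latent hierarchies, and its Theorem 1(iii) imposes the same requirement on the full latent vector. An FN-MDP with an indirect factor violates each of these separation conditions.

**Hidden Markov and switching models.** For finitely many hidden states, an ergodic full-rank transition matrix and distinct emissions suffice for identifiability [11]. Autoregressive models with finitely many regimes are treated in [12, 13], and general hidden state spaces with additive noise in [14]. These results do not recover a graph among continuous latent factors.

**Disentanglement from sparse changes.** Locatello et al. [15] identify factors from pairs of observations that share a random subset of them. Our Lemma 2 uses their idea, in a form that requires neither differentiability nor independent factors. Temporal variability [16] and mechanism sparsity [17] give other routes to componentwise identification, under injective mixing.

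## 6 Conclusions, Limitations and Future Work

For piecewise-constant change factors satisfying Assumptions 1–3, one lifetime identifies the complete FN-MDP, including factors arbitrarily far from any observation. The step that reaches these factors is to detect their changes first and then isolate the trajectories on which they are constant.

The result compares models within the stated class, and it identifies the generative model, not the realized factor values. It does not cover deterministic drifts or factors that move at every step. The proof uses windows of unbounded length and gives no convergence rate. Finite-sample guarantees, and factors that drift between jumps, are natural next questions.

## Appendix A: Proofs and Background

### A.1 Preliminaries

Hats mark the second model. For $H\subseteq J$, let $\Theta_H$ and $\nu_H$ be the products over $H$, with $\Theta_\emptyset$ a single point. The kernel $\Pi_S$ redraws the coordinates in $S$ from $\nu_S$ and keeps the others, so $\Pi_S\Pi_{S'}=\Pi_{S\cup S'}$. Multiplication by $F$ is the kernel $M_F(z,\cdot)=F(z)\delta_z$. We write $\mu T$ and $Tf$ for the action of a kernel on a measure and on a function, so products are in time order.

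Any family of continuous functions on a compact metric space has a countable, uniformly dense subfamily. This subfamily separates the same pairs of points, and we pass to it when needed.

#### A.1.1 Reduction to the stationary law

Suppose that actions are drawn independently from $\alpha$. Then $X_t=(s_t,\theta^s_{t+1},\theta^r_t)$ is a Markov chain. We have $k\ge\beta$, and $Q(\theta,\cdot)\ge\eta\nu$ in each block for some $\eta>0$. Hence the chain satisfies Doeblin's condition with some constant $\delta>0$. It has a unique stationary law, and after $m$ steps it is within total variation distance $(1-\delta)^m$ of that law. Let $P_\infty$ be the resulting stationary law of the observations.

The stationary law of a block is $\eta\sum_{n\ge0}\nu(Q-\eta\Pi_J)^n$. It is equivalent to $\nu$, because $Q$ preserves absolute continuity with respect to $\nu$. In the stationary regime, $(s_0,\theta^s_1)$ therefore has a density with respect to $ds\otimes\nu$. Also, the process $\theta^r$ is independent of the states and actions.

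**Lemma 1.** *If the lifetime laws of two models under a common exploring policy are not mutually singular, then $P_\infty=\hat P_\infty$.*

*Proof.* Let $\phi$ be a measurable $[0,1]$-valued function of $n$ consecutive triples $(s_t,a_t,r_t)$. Cut time into intervals of length $m+n$. Let $Y_i$ be $\phi$ evaluated on the last $n$ triples of interval $i$, multiplied by $\prod_t\frac{d\alpha}{d\pi_t}(a_t)$ over that interval. Then $0\le Y_i\le\varepsilon^{-(m+n)}$, and $Y_i$ is the same function of the observations in both models.

Condition on the past and on $X_t$ at the start of the interval. The mean of $Y_i$ is then the mean of $\phi$ under independent $\alpha$-actions from that state. It lies within $(1-\delta)^m$ of $P_\infty\phi$. By the strong law for bounded martingale differences, almost surely every limit point of the averages of the $Y_i$ lies within the same distance of $P_\infty\phi$.

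If $P_\infty\phi\ne\hat P_\infty\phi$, a large $m$ gives an event of probability one in the first model and zero in the second. ∎

Until the end of the proof of Proposition 1, both models are in this stationary regime and $P_\infty=\hat P_\infty$.

#### A.1.2 Two uniqueness lemmas

**Lemma 2.** *Let $D\subseteq J$ and $\hat D\subseteq\hat J$. Let $\Phi$ and $\hat\Phi$ be continuous injections of $\Theta_D$ and $\hat\Theta_{\hat D}$ into one metric space. Suppose that the processes $\Phi(\theta_{D,t})$ and $\hat\Phi(\hat\theta_{\hat D,t})$ have the same law. Then the images coincide, and $h=\hat\Phi^{-1}\circ\Phi$ is a componentwise map carrying the law of $(\theta_{D,t})_t$ to that of $(\hat\theta_{\hat D,t})_t$.*

*Proof.* Both images equal the support of the common one-time law. By compactness, $h$ is a homeomorphism, and it carries one process law to the other. Every factor space is infinite, so $D$ is empty exactly when $\hat D$ is. Assume that neither is empty.

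The law of $(\theta_{D,0},\theta_{D,1})$ is equivalent to $\sum_{S\subseteq D}\nu_D(dx)\Pi_S(x,dx')$. Relative to the product of its marginals, its singular part corresponds to the terms with $S\ne D$. That part has support

$$
E=\{(x,x'):x_j=x_j'\text{ for some }j\in D\}.
$$

Therefore $(h\times h)(E)=\hat E$. Writing $E_x=\{x':(x,x')\in E\}$, we get $h(E_x)=\hat E_{h(x)}$.

Call a set $\{x:x_j=c\}$ a *slice*, and a nonempty finite intersection of slices a *flat*. We use two facts.

First, a slice is a finite intersection of sets $E_x$. Choose $|D|$ points in the slice that are pairwise different in every coordinate other than $j$. A point outside the slice shares a coordinate with at most $|D|-1$ of them.

Second, if finitely many flats cover a slice, then one of them contains it. Otherwise each flat that meets the slice fixes a further coordinate, and some point of the slice avoids all these finitely many values.

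Now let $L$ be a slice and $x\in L$. Then $h(L)\subseteq\hat E_{h(x)}$, which is a finite union of slices $\hat L_i$. By the first fact, each $h^{-1}(\hat L_i)$ is a finite intersection of sets $E_y$, hence a finite union of flats. By the second fact, $h(L)\subseteq\hat L$ for one slice $\hat L$. The same argument for $h^{-1}$ gives $L\subseteq h^{-1}(\hat L)\subseteq L'$ for a slice $L'$. This forces $L=L'$ and $h(L)=\hat L$.

Thus $h$ induces a bijection between slices. Two slices fix the same coordinate exactly when they are equal or disjoint. Hence there are a bijection $\tau:D\to\hat D$ and bijections $h_j$ with $h(x)_{\tau(j)}=h_j(x_j)$. Each $h_j$ is a homeomorphism because $h$ is. ∎

The next lemma is a form of the classical fact that cycle products determine a kernel up to a Doob transform. Regard $e=(s,a,s')$ as an arrow from $s$ to $s'$, and write $k_e=k(s'\mid s,a)$. A *loop* is a path that ends at its starting vertex.

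**Lemma 3.** *Let $k,k'$ be positive controlled transition densities with lower bounds $\beta,\beta'$ as in Definition 1. Fix $o=(s_*,a_*,s_*)$. If $k_{e_1}\cdots k_{e_n}/k_o^n$ has the same value for $k$ and $k'$ on every loop at $s_*$, then $k=k'$.*

*Proof.* Put $\omega_e=k'_e/k_e$, $c=\omega_o$ and $\phi(s)=\omega_{(s_*,a_*,s)}/c$. Loops of length two give $\omega_{(s,a_*,s_*)}=c/\phi(s)$. Loops of length three then give $\omega_{(s,a,s')}=c\,\phi(s')/\phi(s)$. Since both densities integrate to one,

$$
\phi(s)=c\int k(s'\mid s,a)\phi(s')\,ds',\qquad \frac1{\phi(s)}=\frac1c\int \frac{k'(s'\mid s,a)}{\phi(s')}\,ds'.
$$

The bounds $\beta,\beta'$ show that $\phi$ and $1/\phi$ are both bounded away from zero. Taking the supremum and the infimum in the first identity gives $c=1$. That identity also gives $\operatorname{osc}\phi\le(1-\int\beta)\operatorname{osc}\phi$, where $\operatorname{osc}=\sup-\inf$. So $\phi$ is constant and $\omega=1$. ∎

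#### A.1.3 Path operators

Call a kernel on $Z=\Theta_H$ *lazy* if, for some $B\subseteq H$, it has the form

$$
T(z,dz')=w(z)\prod_{j\in B}\big[\delta_{z_j}(dz_j')+\lambda_j(z_j'\mid z)\nu_j(dz'_j)\big]\prod_{j\in H\setminus B}\delta_{z_j}(dz'_j),
$$

where $w$ and the $\lambda_j$ are continuous and positive, and $\prod_{j\in B}(1+\int\lambda_j\,d\nu_j)\le2$. Such a kernel acts on the Banach space of finite signed measures that are absolutely continuous with respect to $\nu_H$, with the total variation norm. The operator norm of a signed kernel $T$ on this space is at most $\sup_z|T|(z,Z)$.

**Lemma 4.** *If $T$ is lazy, then $T$ is invertible, and $T^{-1}=c\sum_{n\ge0}(I-cT)^n$ in operator norm for all sufficiently small $c>0$.*

*Proof.* Take $c\le1/(2\max w)$. Write $I-cT=K-N$ with $K=M_{1-cw}\ge\frac12I$ and $N\ge0$. Laziness gives $N1\le cw$, so $(K+N)1\le1$.

If $B=\emptyset$, then $N=0$ and $\|K\|<1$. Otherwise $N\ge\eta\Pi_B$ for some $\eta\in(0,1)$. Both $K^2+N^2$ and $KN+NK$ then dominate $\eta^2\Pi_B$. Cancelling this common part in their difference gives $\|(K-N)^2\|\le1-2\eta^2$. In both cases the Neumann series converges. ∎

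We use three *presentations* of the models. Each consists of a directed multigraph common to both models, a hidden space $Z$, and a kernel $T_e$ on $Z$ for each arrow $e$. All the $T_e$ are lazy by Assumption 1.

**(D) Dynamics.** The vertices are the states and the arrows are the triples $e=(s,a,s')$. The hidden value is $z_t=\theta^s_{t+1}$, and $T_e=M_{k_e}Q$ with $k_e(\theta)=k(s'\mid s,a,\theta)$. The reference measure on paths is $ds_0\prod_t\alpha(da_{t-1})\,ds_t$.

**(R) Reward.** There is one vertex, and the arrows are the triples $e=(s,a,r)$. The hidden value is $z_t=\theta_t^r$, and $T_e=M_{k_e}Q$, where now $k_e(\theta)=\ell(r\mid s,a,\theta)$. The reference measure is the common law of the states and actions, times $\prod_t dr_t$. It has full support.

**(L) Latent layer.** Suppose that the models share a set $D$ of factors, with the same spaces, reference measures and process law. The vertices are the points $v\in\Theta_D$, and $Z=\Theta_{J\setminus D}$. For $S\subseteq D$ and $u\in\Theta_S$, there is an arrow $e=(v,S,u)$ from $v$ to $(u,v_{D\setminus S})$. We allow $u_j=v_j$. Set

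$$
T_e=M_{\prod_{j\in S}\kappa_j(u_j\mid v,\cdot)}\,W_v,\qquad
W_v(z,dz')=\prod_{j\in D}\rho_j(v,z)\prod_{j\in J\setminus D}Q_j\big((v,z),dz'_j\big). \tag{A1}
$$

For each sequence $S_1,\dots,S_n$, the reference measure is $\nu_D(dv_0)\prod_t\nu_{S_t}(du_t)$. A redrawn factor almost surely changes its value. The random path is therefore almost surely a function of $(\theta_{D,t})_t$, and has the same law in both models.

In each presentation, the joint law of the path and the hidden values is the reference measure times

$$
\mu_{v_0}(dz_0)\,T_{e_1}(z_0,dz_1)\cdots T_{e_n}(z_{n-1},dz_n), \tag{A2}
$$

for finite measures $\mu_v$ that are absolutely continuous with respect to the product measure on $Z$. Since the path laws agree,

$$
\mu_{v_0}T_{e_1}\cdots T_{e_n}1=\hat\mu_{v_0}\hat T_{e_1}\cdots\hat T_{e_n}1 \tag{A3}
$$

for almost every path of each length $n\ge0$. Fix $v_0$ and, in (L), the sets $S_t$. Both sides are continuous in the remaining arguments, whose reference measure has full support. Consequently, **for almost every $v_0$, (A3) holds for every path from $v_0$**. This includes exact loops and jumps of size zero.

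We now work on the disjoint union $Z\sqcup\hat Z$. A kernel or function written without a hat denotes the first model's object on $Z$ and the second model's object on $\hat Z$. Lemma 4 applies to such pairs, with a common $c$.

Let $\mathcal C(v,v')$ be the strong operator closure of the linear span of the products $T_{e_1}\cdots T_{e_n}$ over paths from $v$ to $v'$. The empty path contributes $I$ to $\mathcal C(v,v)$. Operator multiplication is separately strongly continuous, so

$$
\mathcal C(v,v')\,\mathcal C(v',v'')\subseteq\mathcal C(v,v'').
$$

By (A3), for almost every $v$,

$$
(\mu_v-\hat\mu_v)A1=0\qquad\text{for all }v'\text{ and all }A\in\mathcal C(v,v'). \tag{A4}
$$

Call a continuous function $F$ on $Z\sqcup\hat Z$ *readable at $v$* if $M_F\in\mathcal C(v,v)$. These functions form a uniformly closed algebra containing the constants. By the Weierstrass theorem, a continuous function of finitely many readable functions is readable. In particular, ratios of positive readable functions are readable.

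**Lemma 5.** *Let $F(v,z)$ be a countable family of continuous functions whose members $F^i(v,\cdot)$ are readable at $v$ for almost every $v$. Then the process $(v_t,F(v_t,z_t))_t$ has the same law in both models.*

*Proof.* For $t=0,\dots,n$, let $\phi_t$ be a bounded continuous function of $v_t$ and of finitely many $F^i(v_t,\cdot)$. Along almost every path, each vertex avoids the exceptional null set. For such a path,

$$
M_{\phi_0}T_{e_1}M_{\phi_1}\cdots T_{e_n}M_{\phi_n}\in\mathcal C(v_0,v_n).
$$

Apply (A4) and integrate over paths. By (A2), $\mathbb E\prod_t\phi_t$ is the same in both models. These expectations determine the law. ∎

Given sets $U$ and $\hat U$ of hidden coordinates in the two models, let $T^\circ$ be the lazy kernel obtained from $T$ by deleting the jump terms $\lambda_j\nu_j$ of those coordinates. It commutes with multiplication by any function that depends only on $z_U$ on $Z$ and only on $\hat z_{\hat U}$ on $\hat Z$.

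**Lemma 6 (Freezing).** *Let $F$ be a family of functions readable at $v$. Suppose that on $Z$ it depends only on $z_U$ and responds to every $l\in U$, and likewise on $\hat Z$ with $\hat U$. Then $T^\circ_{e_1}\cdots T^\circ_{e_n}\in\mathcal C(v,v)$ for every loop at $v$.*

*Proof.* Pass to a countable subfamily $F^1,F^2,\dots$, rescaled to take values in $[0,1]$. Put $A=T_{e_1}\cdots T_{e_n}$. The kernel

$$
\prod_{i\le m}\Big(1-\big(F^i(z)-F^i(z')\big)^2\Big)^m A(z,dz')
$$

is a finite sum of terms $M_fAM_g$ with $f,g$ readable, so it belongs to $\mathcal C(v,v)$. By dominated convergence, as $m\to\infty$ it converges strongly to

$$
A^{=}(z,dz')=\mathbf 1\{F(z)=F(z')\}\,A(z,dz').
$$

Hence $A^=\in\mathcal C(v,v)$.

On $Z$, expand $A=\sum_SA_S$ according to the set $S$ of coordinates that are redrawn at least once. All densities are bounded, so $A_S\le C\,\Pi_S$ for some constant $C$.

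If $S\cap U=\emptyset$, the indicator equals one under $A_S$. Suppose instead that $l\in S\cap U$. Since $F$ responds to $l$, for almost every $z'_{-l}$ all level sets of $z_l'\mapsto F(z')$ are $\nu_l$-null. Under $\nu_H(dz)\Pi_S(z,dz')$, the vector $z'_{-l}$ has the product law, and $z_l'\sim\nu_l$ is independent of $(z,z'_{-l})$. The indicator therefore vanishes almost everywhere, and this term acts as zero on absolutely continuous measures.

Thus $A^{=}=\sum_{S\cap U=\emptyset}A_S=T^\circ_{e_1}\cdots T^\circ_{e_n}$ as operators. The same argument applies on $\hat Z$. ∎

### A.2 Proofs

#### Proof of Proposition 1 (Full identifiability with latent change factors)

Suppose that the lifetime laws are not mutually singular. By Lemma 1, we may work in the stationary regime with $P_\infty=\hat P_\infty$. We treat each block separately.

**Step 1: The cross ratios are readable.** Use presentation (D) or (R). At each vertex $v$, choose an arrow $o(v)$ from $v$ to itself. Lemma 4 gives $T_{o(v)}^{-1}\in\mathcal C(v,v)$. For an arrow $e:v\to v'$, put $g_e=k_e/k_{o(v')}$. Then $T_e=M_{g_e}T_{o(v')}$, so

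$$
M_{g_e}=T_eT_{o(v')}^{-1}\in\mathcal C(v,v').
$$

Choose an arrow $e':v'\to v$. The positive function $g_eg_{e'}$ is readable at $v$, and therefore

$$
M_{1/g_e}=M_{g_{e'}}M_{1/(g_eg_{e'})}\in\mathcal C(v',v).
$$

Any two vertices are joined by an arrow. Conjugating by these operators shows that a function readable at one vertex is readable at all vertices.

In (D), take arrows $e_1:s\to s'$, $e_2:\tilde s\to s'$, $e_3:\tilde s\to\tilde s'$ and $e_4:s\to\tilde s'$. The operator $M_{g_{e_1}}M_{1/g_{e_2}}M_{g_{e_3}}M_{1/g_{e_4}}$ belongs to $\mathcal C(s,s)$, and it is multiplication by $k_{e_1}k_{e_3}/(k_{e_2}k_{e_4})$. So all cross ratios are readable. They respond to every factor in $D_1$ by Assumption 3(a).

In (R), all ratios $k_e/k_{e'}$ are readable. They determine $\ell$ by normalization. By Assumption 2(a) they separate the points of $\Theta_{D_1}$, so they also respond to every factor in $D_1$. The same statements hold in the second model.

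**Step 2: The first layer.** Apply Lemma 6 with $U=D_1$ and $\hat U=\hat D_1$. Fix a vertex $v_*$ and put $o=o(v_*)$. Then $T_o^\circ\in\mathcal C(v_*,v_*)$, and its inverse belongs there by Lemma 4. Since $Q^\circ$ commutes with every $M_{k_e}$, each loop at $v_*$ gives

$$
T^\circ_{e_1}\cdots T^\circ_{e_n}(T_o^\circ)^{-n}=M_{k_{e_1}\cdots k_{e_n}/k_o^n}\in\mathcal C(v_*,v_*).
$$

Let $\Phi$ be a countable dense subfamily of these functions. It is readable at every vertex, so its process has the same law in both models by Lemma 5.

Two latent values with the same $\Phi$ have the same observation kernel, whether they come from one model or from different models. In (D), this is Lemma 3. In (R), loops of length one show that the kernels are proportional, and hence equal.

By Assumption 2(a), $\Phi$ is therefore injective on each of $\Theta_{D_1}$ and $\hat\Theta_{\hat D_1}$. Lemma 2 gives a componentwise map between these spaces that matches the process laws. It preserves $\Phi$, so it carries $k$ to $\hat k$, or $\ell$ to $\hat\ell$.

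**Step 3: Preparing the next layer.** Suppose that a componentwise map matches the processes on $D_n$ and $\hat D_n$. Use it to identify their factors and spaces, and write $D=D_n=\hat D_n$.

We may assume that $\hat\nu_j=\nu_j$ for $j\in D$. Indeed, the measure $\mathbb P(\theta_{j,1}\in du,\ \theta_{j,1}\ne\theta_{j,0})$ is common to both models. It has the positive continuous density $\mathbb E[\rho_j(\theta_0)\kappa_j(u\mid\theta_0)]$ with respect to $\nu_j$, and an analogous density with respect to $\hat\nu_j$. So $d\hat\nu_j/d\nu_j$ has a positive continuous version, which we absorb into $\hat\kappa_j$. This leaves $\hat Q$ and all null sets unchanged. It multiplies each cycle weight by a positive constant and $\hat\Delta_j$ by a positive function of $\theta_j$, so it preserves the assumptions.

We can now use presentation (L). Put $U=D_{n+1}\setminus D$ and $\hat U=\hat D_{n+1}\setminus D$. By (A1), the arrow at $v$ with $S=\emptyset$ has kernel $W_v$. The arrow $(v,\{j\},v_j)$ also leads from $v$ to $v$, and has kernel $M_{\Delta_j(v,\cdot)}W_v$. Lemma 4 gives $W_v^{-1}\in\mathcal C(v,v)$, so $\Delta_j(v,\cdot)$ is readable at $v$ for each $j\in D$.

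These functions depend only on the coordinates in $U$, respectively $\hat U$. By Assumption 3(b) and Fubini's theorem, they respond to all those coordinates for almost every $v$. Lemma 6 applies at each such $v$.

**Step 4: The cycle weights are readable.** Fix such a $v$, a factor $j\in D$, and a tuple $u=(u_1,\dots,u_m)$ with $u_1=v_j$. Put $v^i=(u_i,v_{-j})$. Consider the loop that, for $i=1,\dots,m$, waits $n_i\ge0$ steps at $v^i$ and then redraws factor $j$ to the value $u_{i+1}$. By Lemma 6, $\mathcal C(v,v)$ contains

$$
\prod_{i=1}^m\Big[(W^\circ_{v^i})^{n_i}M_{\kappa_j(u_{i+1}\mid v^i,\cdot)}W^\circ_{v^i}\Big]
=M_{\Gamma_j(u;v,\cdot)}\prod_{i=1}^m(W^\circ_{v^i})^{n_i+1}. \tag{A5}
$$

The products are ordered by increasing $i$. The equality holds because $\kappa_j$ depends on the hidden variables only through frozen coordinates. It does not require the kernels $W^\circ_{v^i}$ to commute with each other.

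By Lemma 4, $I$ is a norm limit of linear combinations of positive powers of $W^\circ_{v^i}$. The integers $n_i$ in (A5) can be chosen independently. Taking these linear combinations in each position and passing to the limit shows that $\Gamma_j(u;v,\cdot)$ is readable at $v$.

For an arbitrary tuple $u$, we have

$$
\Gamma_j(u_1,\dots,u_m;\theta)=\frac{\Gamma_j(v_j,u_1,\dots,u_m,u_1;\theta)}{\Gamma_j(v_j,u_1;\theta)}.
$$

So every cycle weight of every $j\in D$ is readable at $v$.

**Step 5: Induction.** Let $\Phi(\theta)$ consist of $\theta_D$ and a countable subfamily of these cycle weights that is uniformly dense among them on $\Theta\sqcup\hat\Theta$. By Lemma 5, its process has the same law in both models. It depends only on the factors in $D_{n+1}$, respectively $\hat D_{n+1}$, and it is injective in those factors by Assumption 2(b).

Lemma 2 gives a componentwise map that matches the processes on $D_{n+1}$ and $\hat D_{n+1}$. Since $\Phi$ contains $\theta_D$, this map extends the previous one.

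After finitely many steps, $D_n=J$ and $\hat D_n=\hat J$. The two stationary chains then have the same law under a componentwise identification. Their transition kernels agree $\nu$-almost everywhere, and hence everywhere by weak continuity. The observation kernels agree by Step 2. The models are therefore equivalent. Componentwise maps preserve the dependence of each mechanism on each argument, so all masks agree. ∎

#### Proof of Proposition 2 (Genericity)

Throughout, use the layers of the fixed graph $\mathcal G$.

**The set is $G_\delta$.** The presence of each edge is an open condition.

For each requirement in Assumption 2 and each integer $i\ge1$, consider the pairs that must be separated and are at distance at least $1/i$ in the relevant coordinates. They form a compact set. If all of them are separated, then finitely many functions separate them with a positive margin, and this persists under small perturbations. So Assumption 2 is a countable intersection of open conditions.

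For a fixed pair $\theta,\theta'$, being separated by a family in Assumption 3 is an open condition on the parameters. By Fatou's lemma, the probability of separation is lower semicontinuous. The set where it equals one is therefore $G_\delta$.

**The set is dense.** Approximate all the functions $\psi$ by polynomials of total degree at most $N$. For a given variable, write $u$ for its new value and list its parents as $y_1,\dots,y_b$. If the variable is a factor, omit the factor itself from this list. Add to its $\psi$ the term

$$
\eta\,(1+x)\sum_{c=1}^b u^{N+c}y_c .
$$

Here $x$ is a chosen observed parent if the variable is a state dimension, and $x=0$ otherwise. Variables with an empty list are left unchanged. For small $\eta>0$, the perturbation is as small as desired and the model remains in $\mathcal O$.

In $\log k_i$ and $\log\ell$, normalization affects only the constant term in $u$. The coefficient of $u^{N+c}$ is thus $\eta(1+x)y_c$. So all edges into observed variables are present, and Assumption 2(a) holds.

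In $\log\kappa_j(u\mid u,\theta_{-j})$, the coefficient of $u^{N+c}$ is $\eta y_c$. Cycle weights of length one therefore determine the other parents of $j$. This gives the latent edges and Assumption 2(b). It also shows that $\log\Delta_j$ is a polynomial that is nonconstant in each of those parents. A nonzero polynomial vanishes only on a null set, so Assumption 3(b) holds.

Finally, let state dimension $i$ have a latent parent. Form a cross ratio from two state–action pairs that differ only in $x$, with values $1$ and $0$, and two next states that differ only in coordinate $i$, with values $u$ and $0$. The other state dimensions and the normalizing constants cancel. In the logarithm of this ratio, the coefficient of $u^{N+c}$ is $\eta y_c$ for every latent parent $y_c$. This gives Assumption 3(a). ∎

#### Proof of Proposition 3 (Sharpness)

In all three examples, the state space is $\{-1,1\}$ and the reward is the same independent noise in both models. The initial state and the initial factors are independent and uniform.

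**(i) Persistence.** Fix $\rho\in(0,1/2)$. Let $\theta$ be one factor on the circle $\mathbb R/2\pi\mathbb Z$, let $a\in\{0,1\}$, and set

$$
k(s'\mid s,a,\theta)=\tfrac12+\tfrac14\,ss'\cos(\theta-a\pi/2). \tag{A6}
$$

This kernel determines $\theta$. One of its cross ratios is $(2+\cos\theta)/(2+\sin\theta)$, which is analytic and nonconstant. So Assumptions 2 and 3 hold.

Let the factor stay with probability $\rho$ and otherwise move to $\theta+\pi+\zeta$. Here $\zeta$ has density

$$
\frac{1-b^2}{1-2b\cos\zeta+b^2},\qquad b=\frac{\rho}{1-\rho}\in(0,1),
$$

with respect to the uniform probability measure. Since $\mathbb Ee^{i\zeta}=b$,

$$
\mathbb E[e^{i\theta_t}\mid\theta_{t-1}]=\big(\rho-(1-\rho)b\big)e^{i\theta_{t-1}}=0 .
$$

Under any policy, each new state is therefore a fair sign given the observed past. The model with no factors and $k=1/2$ has the same lifetime law and satisfies all three assumptions. The two models are not equivalent, and $\rho$ can be arbitrarily close to $1/2$.

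**(ii) Separation.** Take two independent factors on the circle. Each stays with probability $3/4$ and is otherwise redrawn uniformly. Use (A6) with $\theta=\theta_1+\theta_2$. Assumption 1 holds because $9/16>1/2$, and the cross ratio above responds to both factors.

The sum is itself a Markov chain that stays with probability $9/16$ and is otherwise redrawn uniformly. Hence a model with one factor has the same lifetime law.

**(iii) Detectability.** Take a single action and one factor on $[0,1]$ with Lebesgue measure $\nu$. For $s=\pm1$ and $b>0$, put

$$
\xi_s(\theta)=e^{s\theta},\qquad c_s=e^{b}\xi_s+e^{-b}\xi_{-s},\qquad k_{ss'}(\theta)=k(s'\mid s,\theta)=e^{bss'}\frac{\xi_{s'}(\theta)}{c_s(\theta)} .
$$

This kernel determines $\theta$, but all its cross ratios are constant.

Write $f\otimes g$ for the kernel $f(\theta)g(\theta')\,d\theta'$. Choose nonzero continuous functions $f,g$ with disjoint supports, both orthogonal to $\xi_1$ and $\xi_{-1}$ in $L^2(\nu)$. Let $P$ be the orthogonal projection onto $\operatorname{span}\{f\xi_1,f\xi_{-1}\}$. It has a continuous integral kernel, and $P1=0$. Define

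$$
w=\frac{c_1c_{-1}}{2\sinh 2b}=\frac{\cosh2b+\cosh2\theta}{\sinh2b},\qquad Q=\tfrac12\big(I+1\otimes1+M_{w-1}P\big).
$$

As $b\to\infty$, $w\to1$ uniformly. For large $b$, $Q$ is therefore a Markov kernel with staying probability $1/2$ and a positive continuous jump density. Identifying densities with measures, orthogonality and disjointness of the supports give

$$
(g\xi_s)Q=\tfrac12\,g\xi_s,\qquad Q(fc_s)=\tfrac12\,wfc_s. \tag{A7}
$$

The kernel $L=2\sinh(2b)\,\xi_{-s}\otimes\xi_s-c_{-s}\otimes c_s$ has density

$$
-2\cosh(\theta+\theta')-2e^{-2b}\cosh(\theta-\theta').
$$

This density does not depend on $s$ and vanishes nowhere. Set

$$
\hat Q=Q+\tfrac\epsilon2M_{wf}LM_g,\qquad G_s=I+\epsilon\,(fc_{-s})\otimes(gc_s).
$$

Orthogonality gives $\hat Q1=1$, $G_s1=1$ and $\nu G_s=\nu$. For small $\epsilon>0$, $\hat Q\ne Q$ is again a Markov kernel with staying probability $1/2$ and a positive continuous jump density.

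Since $fg=0$, we have $\hat Q(fc_s)=Q(fc_s)$. Using (A7),

$$
M_{k_{ss'}}^{-1}G_sM_{k_{ss'}}Q
=Q+\epsilon\sinh(2b)\,(wf\xi_{-s'})\otimes(g\xi_{s'})
=\hat QG_{s'} .
$$

Thus $G_sM_{k_{ss'}}Q=M_{k_{ss'}}\hat QG_{s'}$. Insert $G_{s_0}$ after $\nu$ and move it along a path to obtain

$$
\nu M_{k_{s_0s_1}}Q\cdots M_{k_{s_{n-1}s_n}}Q1=\nu M_{k_{s_0s_1}}\hat Q\cdots M_{k_{s_{n-1}s_n}}\hat Q1 .
$$

The models $(k,Q)$ and $(k,\hat Q)$ therefore have the same lifetime law, and both satisfy Assumptions 1 and 2. An equivalence between them must preserve $k$, so it must be the identity map. This is impossible because $Q\ne\hat Q$. ∎
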